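# On the optimal accuracy of one-round data selection in distributed separable classification problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider $m$ agents that each draw $n$ independent examples from the same linearly separable distribution in $\mathbb{R}^d$ and send at most $K$ of them, once, to a fusion center. The dimension $d\ge2$ is fixed, $d\le K\le n$, $m\ge4(d+1)$, and the worst case is taken over all finite input sets. When the center must return a linear classifier, we prove that the minimax error has exact order $1/(mK+nm^{1/d})$. We then show that a nonlinear veto rule, fed with at most $d$ examples per agent, has error $O(1/(nm^{1/(\lceil d/2\rceil+1)}))$. For $d\ge4$ and $n$ large compared with $m$ and $K$, this beats every linear reconstruction by a power of $m$, although the true boundary is a hyperplane. In the same regime the veto rule is optimal for $d=2$ and $d=4$, and in every dimension no classifier improves on a single agent by more than a factor of order $m^{3/(d+2)}$.**

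*Index Terms*— **distributed classification, data selection, minimax rates, improper learning, convex analysis**

## I. Introduction

A sensor network typically records far more measurements than it can transmit. When its task is to locate the boundary between two classes, every agent has to decide which examples deserve to be sent, without knowing what the others have seen.

This problem motivates the work of Del Favero, Varagnolo, Dinuzzo, Schenato and Pillonetto [1]. For separable data they characterize the *potential support vectors*, i.e. the examples that may become support vectors when more data arrive. Since these can be numerous, they also impose a budget on each agent and meet it with a heuristic. The accuracy of the resulting boundary is assessed by simulation. We study the underlying question: how accurate can the collective boundary be when each of $m$ agents sends only $K$ of its $n$ examples? We treat separable data with a distribution common to all the agents.

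Passing on local support vectors is a classical strategy, see [2], [3]. In fixed dimension the optimal error from $N$ examples has order $1/N$, and support vector machines attain it [4]. Hence one agent alone achieves $1/n$, forwarding random examples achieves $1/(mK)$, and centralizing all the data achieves $1/(mn)$.

In [5] the single-agent rate is noted for randomly partitioned data. For adversarial partitions, it is shown there that error $\varepsilon$ requires one-way communication $\Omega(1/\varepsilon)$, already in the plane. In [6] one-round protocols are given for intersection-closed classes and for linear separators under radially symmetric distributions. The communication-efficient protocols for general halfspaces in [5], [6], [7], [8] use interaction. In [9] one-round rates involving $m^{1/d}$ are found, up to logarithmic factors, for estimating the minimizer of a smooth and strongly convex expected loss. Those assumptions exclude the classification error. In [10] local models are aggregated through Radon points to increase the confidence of a given error guarantee.

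Our contributions hold for fixed $d\ge2$, $d\le K\le n$ and $m\ge4(d+1)$, uniformly over finite input sets. First, we determine the minimax error of linear reconstruction, which has order $1/(mK+nm^{1/d})$. Second, we show that a nonlinear reconstruction from the same messages replaces $d$ in the exponent by $\lceil d/2\rceil+1$. Third, for $n$ large compared with $m$ and $K$, we prove lower bounds for arbitrary classifiers. They match the second result for $d=2$ and $d=4$, and leave a gap in the other dimensions.

Several tools are borrowed. Our sampling lemma adapts arguments of [11], [12] and is related to [13]. Hiding a decisive example along a convex curve is the idea of the planar bound in [5]. The lower bounds for arbitrary classifiers use a lifting of polynomial graphs similar to that of [14], and the polytopes of [15].

Section II fixes the notation. Section III defines the protocols and the data selection rule. Sections IV and V treat linear and nonlinear reconstruction, and Section VI concludes. All proofs are in the Appendix.

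## II. Notation and some facts from convex analysis

We use the following conventions:

- $[N]:=\{1,\dots,N\}$, and $c,C$ are positive constants that depend only on $d$ and may change between occurrences;
- $\mathcal X\subset\mathbb R^d$ is a finite set of possible input locations, e.g. the vectors representable by the sensors;
- an *example* is a pair $h=(x,y)\in\mathcal X\times\{\pm1\}$;
- a *sample* is an indexed family of examples, possibly with repetitions, and "$+$", "$-$" add and remove members;
- the *linear classifier* $\theta=(w,b)$ returns $+1$ if $w^Tx+b>0$ and $-1$ otherwise;
- a distribution $\mu$ on examples is *separable* if some $(w,b)$ has $y(w^Tx+b)>0$ on its support;
- $\mathrm{err}_\mu(f):=\mu\{(x,y):f(x)\ne y\}$.

Two classical facts will be needed [16]:

- *Helly's theorem*: if finitely many convex sets in $\mathbb R^d$ have empty intersection, then so do at most $d+1$ of them;
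- *the centerpoint theorem*: for every finitely supported distribution on $\mathbb R^d$ there is a point in the convex hull of its support such that every halfspace containing that point has probability at least $1/(d+1)$.

## III. One-round protocols and local solutions

Throughout, $d\ge2$, $d\le K\le n$ and $m\ge4(d+1)$.

**Definition 1.** In a *protocol*, each of $m$ agents draws $n$ examples from an unknown separable $\mu$, all draws being independent. Each agent sends a list of at most $K$ of its examples to a center, without seeing any other message. The center has no data of its own and returns a classifier $f$. All parties know $\mathcal X$ and may share random bits.

**Definition 2.** The *minimax error* is
$$E(n,m,K):=\sup_{\mathcal X}\ \inf_{\text{protocols}}\ \sup_{\mu\text{ separable}}\ \mathbb E\,\mathrm{err}_\mu(f).$$
We write $E_{\rm lin}(n,m,K)$ when $f$ is required to be linear.

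Since $\mathcal X$ is finite, there is $\gamma>0$, depending only on $\mathcal X$, such that the support of every separable $\mu$ obeys
$$y(w^Tx+b)\ge\gamma\tag{1}$$
for some $\theta^*=(w,b)$ with $\|\theta^*\|_\infty=1$. None of our bounds depends on $\gamma$. We say that $\theta$ *satisfies* $h$ if (1) holds, and *violates* $h$ otherwise. The $\mu$-probability of the violated examples is denoted by $v_\mu(\theta)$, so that $\mathrm{err}_\mu(\theta)\le v_\mu(\theta)$.

The cube $[-1,1]^{d+1}$ has $2(d+1)$ facets $\Phi$. We identify each with $[-1,1]^d$, ordered lexicographically. In the analysis, $\Phi^*$ is a facet containing $\theta^*$.

**Definition 3.** The *local solutions* $\theta_\Phi^-(R)$ and $\theta_\Phi^+(R)$ are the first and the last point of $\Phi$ satisfying every member of the sample $R$. If there is no such point, both equal the symbol $\bot$, which neither satisfies nor violates any example. A *support set* of a local solution is a subsample giving the same solution.

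A local solution $\theta^-_\Phi(R)\neq\bot$ has a support set of size at most $d$. To see this, apply Helly's theorem to the constraints together with the convex set of points of $\Phi$ preceding the solution. The same holds for $\theta_\Phi^+$, while $\bot$ has a support set of size at most $d+1$. Every subsample containing a support set is again one.

Both of our reconstructions use the following messages.

---
**Algorithm 1** Data selection

1: set $M:=\lfloor m/(4(d+1))\rfloor$ and assign $M$ *scouts* and $M$ *reporters* to each facet $\Phi$. Give each agent an independent, uniform, public sign, and let $\theta(\cdot)$ be the corresponding map $\theta^\pm_\Phi(\cdot)$;

2: a scout computes $\theta(\cdot)$ on its first $n-1$ examples. It sends a nonempty support set of size at most $d$, or nothing if the solution is $\bot$;

3: a reporter with sample $R$ calls a member $h_i$ *critical* if $\theta(R-h_i)$ violates $h_i$. It sends at most one example, choosing each critical member with probability $1/(d+1)$.

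---

Step 3 is well defined because critical members belong to every support set. The center can recompute the solution of every scout.

For an arbitrary example $h$, let $\pi_\Phi(h)$ be the probability that the solution of a scout of $\Phi$ violates $h$, and put $\pi:=\pi_{\Phi^*}$. By symmetry, a reporter of $\Phi$ sends $h$ with probability
$$\nu_\Phi(h)=\frac{n}{d+1}\,\pi_\Phi(h)\,\mu(h).\tag{2}$$
Thus the reporters provide a biased sample, and the scouts reveal the bias.

## IV. Collective reconstruction: the linear case

### A. The exact minimax rate

**Proposition 4.** For $d\ge2$, $d\le K\le n$ and $m\ge4(d+1)$,
$$\frac{c}{mK+nm^{1/d}}\ \le\ E_{\rm lin}(n,m,K)\ \le\ \frac{C}{mK+nm^{1/d}}.$$

There are therefore two regimes. Up to $K\approx nm^{1/d-1}$, a budget larger than $d$ brings only a constant factor. Beyond that value, forwarding random examples is optimal. In particular, for large $m$ the centralized rate requires a budget proportional to $n$.

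The lower bound hides a decisive example among many similar ones. Its location is the centroid of $d-1$ rare examples, and any $d-2$ of these reveal almost nothing about it. An agent must therefore draw $d$ rare examples together in order to know what to send.

### B. Algorithm for data fusion

By (2), examples with small $\pi(h)$ are seldom reported. The center protects itself by satisfying all of them, whether or not they occur in the data. The next result shows that an accurate classifier survives this restriction. Put
$$\tau:=\frac{(2d)^{1-d}}{4(d+1)}\,M^{-(d-1)/d}.$$

**Proposition 5.** For every separable $\mu$ there is $\theta^c\in\Phi^*$ such that $v_\mu(\theta^c)\le(d+1)^2/(nM^{1/d})$ and $\pi(h)\ge2\tau$ for every $h\in\mathcal X\times\{\pm1\}$ violated by $\theta^c$.

---
**Algorithm 2** Fusion (linear case)

1: for each facet $\Phi$, perform the following operations:

(a) let $\hat\pi_\Phi(h)$ be the fraction of its scouts whose solution violates $h$;

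(b) let $D_\Phi$ be the set of points of $\Phi$ satisfying every $h$ with $\hat\pi_\Phi(h)<\tau$;

(c) keep each report $h$ of $\Phi$ independently with probability $\tau/\hat\pi_\Phi(h)$ if $\hat\pi_\Phi(h)\ge\tau$, and discard it otherwise;

(d) if $D_\Phi\neq\emptyset$, let $\kappa_\Phi$ be the least number of kept reports violated by a point of $D_\Phi$, and let $\hat\theta_\Phi$ be the first point attaining it;

2: return a $\hat\theta_\Phi$ with smallest $\kappa_\Phi$. If every $D_\Phi$ is empty, return any scout solution other than $\bot$.

---

Algorithms 1 and 2 together have expected error at most $C/(nm^{1/d})$. The agents only solve linear programs in $d$ variables. Step 1(b) refers to all of $\mathcal X$, and we make no claim about its computational cost.

## V. Collective reconstruction: the nonlinear case

### A. A faster rate through a veto rule

A linear classifier has to be right on all the rare examples simultaneously. A nonlinear one may rely on a different local solution at each location. It is then enough that almost every example be satisfied by a small fraction of the scouts. Put $k:=\lceil d/2\rceil$.

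**Proposition 6.** Let $\mu$ be separable, $n\ge8(d+1)$ and $0<s\le1/2$. Then
$$\mu\{h:\ 1-\pi(h)\le s\}\ \le\ C\,s^{1/k}/n .$$

This suggests trusting a classifier trained on the reports, except where no scout supports it.

---
**Algorithm 3** Fusion (nonlinear case)

1: retain the solutions of the first $L:=\lceil M^{k/(k+1)}\rceil$ scouts of each facet;

2: for each $i\in[M]$, take the message of the $i$-th reporter of an independently and uniformly chosen facet. Call the resulting sample $R$;

3: set $\hat\theta:=\theta^-_\Phi(R)$ for the first facet on which this is not $\bot$;

4: at a location $x$, let $\hat y$ be the label given by $\hat\theta$. Return $\hat y$ if some retained solution satisfies $(x,\hat y)$, and $-\hat y$ otherwise.

---

**Proposition 7.** For $n\ge8(d+1)$, Algorithms 1 and 3 have expected error at most $C/(nm^{1/(k+1)})$ on every separable $\mu$. Moreover, for all $d\ge2$, $d\le K\le n$ and $m\ge4(d+1)$,
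$$E(n,m,K)\ \le\ \frac{C}{mK+n\,m^{1/(\lceil d/2\rceil+1)}}.$$

For fixed $K$ and large $n$, dividing the single-agent error by a large factor $g$ thus takes order $g^d$ agents with linear reconstruction. With the veto rule, order $g^{\lceil d/2\rceil+1}$ agents suffice.

### B. Limits of arbitrary classifiers

**Proposition 8.** Let $r:=\lfloor(d+1)/3\rfloor$ if $d\ne4$, and $r:=2$ if $d=4$. There is $n_0=n_0(d,m,K)$ such that, for $n\ge n_0$,
$$E(n,m,K)\ \ge\ \frac{c}{n\,m^{1/(r+1)}}.$$

Notice that $r+1\ge(d+2)/3$. For large $n$, Propositions 4, 7 and 8 give the following orders.

| dimension | linear classifier | arbitrary classifier |
|---|---|---|
| $2$ | $n^{-1}m^{-1/2}$ | $n^{-1}m^{-1/2}$ |
| $4$ | $n^{-1}m^{-1/4}$ | $n^{-1}m^{-1/3}$ |
| $d$ | $n^{-1}m^{-1/d}$ | between $n^{-1}m^{-1/\lfloor(d+4)/3\rfloor}$ and $n^{-1}m^{-1/(\lceil d/2\rceil+1)}$ |

**Remark 9.** The lower bounds allow the agents to encode information in their choice of examples. They also remain valid if each agent appends any fixed number $B$ of bits, with $\mathcal X$ and $n_0$ depending on $B$. In the proofs, the number of possible messages of an agent is simply multiplied by $2^B$.

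## VI. Conclusions

For identically distributed separable data in fixed dimension, we have found the optimal order of the error of a linear boundary reconstructed from one round of selected examples. From dimension four onward, and for large local samples, a nonlinear reconstruction is better by a power of the number of agents. Its optimal exponent is determined for $d=2$ and $d=4$, and only bounded in the other dimensions. Closing this gap, finding the dependence of the constants on $d$, and treating noisy labels remain open.

## Appendix

### A. A sampling lemma

Let $D$ be a nonempty compact convex subset of a facet. Define $\theta^\pm(R)$ as in Definition 3, with $D$ in place of $\Phi$. The bounds on support sets are unchanged. We also allow a *blank* example, satisfied by every point, to represent a missing or discarded report.

**Lemma 10.** Let $R$ consist of $t$ independent draws from any distribution $\lambda$ on examples and the blank.

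(a) For every integer $j\ge1$ and either sign, $\mathbb E\,v_\lambda(\theta^\pm(R))^j\le j!\,((d+1)/t)^j$.

(b) Let $\kappa$ be the least number of members of $R$ violated by a point of $D$, and let $\hat\theta$ be the first point attaining it. Then
$$\mathbb E\Big(\frac{t\,v_\lambda(\hat\theta)}{4(d+1)}-\kappa\Big)_+\le2^{d+1}.$$

*Proof.* (a) Write $\theta$ for $\theta^\pm$. In a sample $U$ of size $t+j$, call a $j$-element subsample $Q$ *good* if $\theta(U-Q)$ violates all its members. By symmetry, the moment equals the expected number of good subsamples divided by $\binom{t+j}{j}\ge t^j/j!$.

Fix a support set of size at most $d+1$ for every subsample of $U$. If $Q$ is good and $Q'\subsetneq Q$, then $\theta(U-Q')\ne\theta(U-Q)$. So the support set of $U-Q'$ meets $Q-Q'$. Every good $Q$ can therefore be built one member at a time, with at most $d+1$ choices per step. There are at most $(d+1)^j$ good subsamples, which proves (a).

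(b) Replace each member of $R$ by the blank independently with probability $1/2$, obtaining $R'$. This halves every violation probability. Applying (a) to $R'$ and summing the exponential series gives
$$\mathbb E\exp\Big(\frac{t\,v_\lambda(\theta^-(R'))}{4(d+1)}\Big)\le2 .$$
The point $\hat\theta$ is the solution $\theta^-$ of the members of $R$ that it satisfies. Hence $\theta^-(R')=\hat\theta$ whenever a support set survives and the $\kappa$ violated members are blanked. Given $R$, this has probability at least $2^{-d-\kappa}\ge2^{-d}e^{-\kappa}$. The quantity $Z$ inside the positive part in (b) thus has $\mathbb Ee^Z\le2^{d+1}$, and $Z_+\le e^Z$. ∎

By summing (a) over the facets we obtain the following consequence. If $\lambda$ is supported on $\operatorname{supp}\mu$ and the blank, and $\hat\theta=\theta_\Phi^-(R)$ for the first facet where this is not $\bot$, then
$$\mathbb E\,v_\lambda(\hat\theta)\le2(d+1)^2/t.\tag{3}$$
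In particular, forwarding $K$ examples per agent gives expected error at most $C/(mK)$.

### B. A geometric lemma

In this subsection and in the proofs of Propositions 5 and 6, $\theta^\pm$ means $\theta^\pm_{\Phi^*}$. Let $\Lambda$ be the $(d-1)$-dimensional section of $\Phi^*$ on which the first coordinate equals that of $\theta^*$.

If $R$ is a sample from $\operatorname{supp}\mu$, then $\theta^*$ lies between $\theta^-(R)$ and $\theta^+(R)$ in the lexicographic order. The segment joining these two solutions therefore meets $\Lambda$ in a point $\theta^\circ(R)$, which satisfies $R$. Since (1) is affine in $\theta$, *if $\theta^\circ(R)$ satisfies an example, so does one of $\theta^\pm(R)$, and the same holds for violation.*

**Lemma 11.** (a) Let $R$ be a sample from $\operatorname{supp}\mu$, and let $h$ be any example violated by $\theta^-(R)$. There is $A\subseteq R$ with $|A|\le d-1$ such that, whenever $A\subseteq R'\subseteq R$, one of $\theta^\pm(R')$ violates $h$.

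(b) For any examples $h_1,\dots,h_{d+1}$ there is $A\subset[d+1]$ with $|A|\le\lceil d/2\rceil$ such that every point of $\Lambda$ satisfying all $h_i$, $i\in A$, also satisfies some $h_j$ with $j\notin A$.

*Proof.* (a) Suppose first that $\theta^-(R+h)\ne\bot$. It has a support set of size at most $d$, which must contain $h$. Let $A$ be the rest of that set. Then
$$\theta^-(R')\le\theta^-(R)<\theta^-(R+h)=\theta^-(R'+h),$$
so $\theta^-(R')$ violates $h$.

Otherwise no point of $\Lambda$ satisfies $R+h$. By Helly's theorem in dimension $d-1$, the same is true of at most $d$ members of $R+h$. One of them is $h$, because $\theta^*\in\Lambda$ satisfies $R$. Let $A$ be the others. The point $\theta^\circ(R')$ satisfies $A$, so it violates $h$, and then one of $\theta^\pm(R')$ does too.

(b) Let $g_i(\theta):=y_i(w^Tx_i+b)-\gamma$. The affine functions on $\Lambda$ form a space of dimension $d$. Hence, on $\Lambda$,
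$$\sum_{i\in A}\alpha_ig_i=\sum_{j\in A'}\alpha_jg_j$$
for positive coefficients and disjoint sets $A,A'$ that are not both empty. Name them so that $|A|\le|A'|$. Then $A'\neq\emptyset$ and $|A|\le\lfloor(d+1)/2\rfloor=\lceil d/2\rceil$. Wherever the left side is nonnegative, some $g_j$ with $j\in A'$ is nonnegative. ∎

### C. Proof of Proposition 5

Let $R$ be a $\mu$-sample of size $N:=\lceil nM^{1/d}\rceil$, and let $\theta^c$ be a centerpoint of the law of $\theta^-(R)$. Every example $h$ violated by $\theta^c$ is violated by $\theta^-(R)$ with probability at least $1/(d+1)$. By Lemma 10(a),
$$v_\mu(\theta^c)\le(d+1)\,\mathbb E\,v_\mu(\theta^-(R))\le(d+1)^2/N.$$

Fix such an $h$, and let $R'$ be a uniformly chosen subsample of $R$ of size $n-1$. When $\theta^-(R)$ violates $h$, the subsample $R'$ contains the set $A$ of Lemma 11(a) with conditional probability at least
$$\Big(\frac{n-d+1}{N}\Big)^{d-1}\ge(2dM^{1/d})^{1-d}.$$
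Here we used $n-d+1\ge n/d$ and $N\le2nM^{1/d}$. The sample $R'$ is distributed as that of a scout, and the appropriate sign has probability $1/2$. Therefore $\pi(h)\ge(2dM^{1/d})^{1-d}/(2(d+1))=2\tau$. ∎

### D. Proof of the upper bound in Proposition 4

In view of (3), it suffices to show that Algorithm 2 has expected error at most $C/(nM^{1/d})$.

We use the relative deviation inequalities of Vapnik and Chervonenkis [17, Thm. 5.1]. Consider a class of events of VC dimension at most $d+1$, with probabilities $p$ and empirical frequencies $\hat p$ from $M$ independent draws. With probability at least $1-8(2M+1)^{d+1}e^{-M\eta^2/4}$, every event in the class has $|p-\hat p|\le\eta\sqrt{\max(p,\hat p)}$.

Apply this on each facet to the halfspaces $\{\theta:\theta\text{ violates }h\}$, with $\eta=\sqrt\tau/2$. We obtain an event $\mathcal E$, determined by the scouts, on which for all $\Phi$ and $h$
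$$\max(\pi_\Phi(h),\hat\pi_\Phi(h))\ge\tau\quad\Longrightarrow\quad\tfrac12\le\pi_\Phi(h)/\hat\pi_\Phi(h)\le2.\tag{4}$$
Its complement has probability at most $CM^{d+1}e^{-cM^{1/d}}$.

Condition on scout solutions in $\mathcal E$. The kept reports of $\Phi$, padded with blanks, are $M$ independent draws from a law $\lambda_\Phi$. This law has $\lambda_\Phi(h)=\tau\nu_\Phi(h)/\hat\pi_\Phi(h)$ whenever $\hat\pi_\Phi(h)\ge\tau$. Points of $D_\Phi$ violate only such examples, so (2) and (4) give
$$\frac{n\tau}{2(d+1)}\,v_\mu(\theta)\le v_{\lambda_\Phi}(\theta)\le\frac{2n\tau}{d+1}\,v_\mu(\theta),\qquad\theta\in D_\Phi.\tag{5}$$
By Proposition 5 and (4), $\theta^c\in D_{\Phi^*}$. Hence the conditional mean of $\kappa_{\Phi^*}$ is at most $Mv_{\lambda_{\Phi^*}}(\theta^c)\le C$.

For each facet with $D_\Phi\neq\emptyset$, let $Z_\Phi$ be the positive part in Lemma 10(b), applied to $D_\Phi$ and $\lambda_\Phi$. The selected facet has $\kappa_\Phi\le\kappa_{\Phi^*}$. By (5), the output $\hat\theta$ obeys
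$$v_\mu(\hat\theta)\le\frac{8(d+1)^2}{Mn\tau}\Big(\kappa_{\Phi^*}+\sum_\Phi Z_\Phi\Big).$$
Since $M\tau=cM^{1/d}$, the conditional mean of the right side is at most $C/(nM^{1/d})$.

It remains to treat the complement of $\mathcal E$. In all cases, an example violated by the output is violated by some scout solution. So $v_\mu(\hat\theta)$ is at most the sum of the violation probabilities of the scouts. By Lemma 10(a), this sum has $L^2$ norm at most $CM/n$. By the Cauchy–Schwarz inequality, the complement contributes at most $(CM/n)\,\mathbb P(\mathcal E^c)^{1/2}\le C/(nM^{1/d})$. ∎

### E. Proof of the lower bound in Proposition 4

Put $J:=\lceil8(mK+nm^{1/d})\rceil$, $G:=8(n+1)^{mK}$ and $\eta:=1/(64G)$. We define a random $\mu$ with finitely many possible values, and take $\mathcal X$ to be the set of all locations involved. Write $\mathbb R^d=\mathbb R^2\times\mathbb R^{d-2}$.

*Construction.* Draw $\sigma_1,\dots,\sigma_J$ independently and uniformly from $\{g/(8G):g\in[G]\}$. *Site* $i$ consists of the two positive examples located at
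$$\big(i\pm\tfrac14,\ \ i^2\pm\tfrac14(2i+\sigma_i)+\eta\big)\in\mathbb R^2\times\{0\}.$$
Independently, draw $j$ uniformly from $[J]$ and put $q_j:=(j,j^2)$. Draw also $\xi_1,\dots,\xi_{d-2}$ independently and uniformly from $[Y]^2$, where $Y$ is chosen below. The $d-1$ *keys* are the negative examples located at
$$(\xi_l,e_l),\quad l\in[d-2],\qquad\text{and}\qquad\Big((d-1)q_j-\sum_l\xi_l,\ -\sum_le_l\Big),$$
where the $e_l$ form the standard basis of $\mathbb R^{d-2}$. Their centroid is $(q_j,0)$.

The law $\mu$ picks one of the $J+d-1$ sites and keys uniformly, and then a uniform point of it. Every point of its support has mass at least $1/(4J)$.

*Separability.* Let $\varphi(a_1,a_2):=a_2-j^2-(2j+\sigma_j)(a_1-j)-\eta/2$. It equals $-\eta/2$ at $q_j$ and $\eta/2$ on site $j$. On site $i=j+\Delta$ with $\Delta\ne0$, it equals
$$\Delta^2-\sigma_j\Delta\pm\tfrac14(2\Delta+\sigma_i-\sigma_j)+\tfrac\eta2\ \ge\ \Delta^2-\tfrac58|\Delta|-\tfrac1{32}>0.$$
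Extend $\varphi$ affinely to $\mathbb R^d$ so that it equals $-\eta/2$ on the first $d-2$ keys. The centroid identity gives the same value on the last key. Hence $\mu$ is separable.

*Site $j$ is seldom sent.* Any $d-2$ keys are almost independent of $j$. If the last key is omitted, they are exactly independent of it. If key $l\le d-2$ is omitted, then, given the other $\xi$'s, the planar part of the last key is uniform on a $Y\times Y$ box translated by $(d-1)q_j$. For $Y$ large, their law is therefore within total variation distance $1/(8m)$ of a law not depending on $j$.

Fix an agent. The indices of the sites and keys that it draws are independent of $(j,\sigma,\xi)$. Given indices that miss a key, its sample is within $1/(8m)$ of being independent of $j$. It then sends a point of site $j$ with probability at most $K/J+1/(8m)$. The probability that it draws all the keys and also site $j$ is at most $(n/J)^d$. So the probability that some agent sends a point of site $j$ is at most
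$$mK/J+1/8+m(n/J)^d\le3/8.$$

*The center needs site $j$.* Fix $j$ and the keys. A linear classifier has zero error for at most one value of $\sigma_j$. Indeed, suppose that it has zero error for two values $\sigma<\sigma'$. The midpoint of the two points of site $j$ for $\sigma$ is $(j,j^2+\eta)$. The midpoint of the right point for $\sigma$ and the left point for $\sigma'$ is $(j,\ j^2+\eta-(\sigma'-\sigma)/8)$, whose height is at most $j^2$. Thus $(q_j,0)$ is a convex combination of points classified as positive. It is also the centroid of the keys, which are classified as negative. This is impossible, since both decision regions are convex.

Now fix all the randomness, including that of the protocol, except $\sigma_j$. At most $(n+1)^{mK}$ transcripts contain no point of site $j$. Each leads to zero error for at most one value of $\sigma_j$. So the probability that site $j$ is not sent and the error is zero is at most $(n+1)^{mK}/G=1/8$.

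The error is therefore at least $1/(4J)$ with probability at least $1/2$. Some value of $\mu$ gives expected error at least $1/(8J)$. ∎

### F. Proof of Proposition 6

Put $t:=n-1$, $Q:=\{h:1-\pi(h)\le s\}$ and $q:=\mu(Q)$, and assume $q>0$. Since $\pi\ge1/2$ on $Q$, Lemma 10(a) gives $tq\le2(d+1)$. In particular $q\le1/2$.

Draw $h_1,\dots,h_{d+1}$ independently from $\mu$ conditioned on $Q$. Draw also $t$ independent examples from $\mu$ conditioned on the complement of $Q$. For $A\subset[d+1]$, let $R_A$ consist of the $h_i$ with $i\in A$ and the first $t-|A|$ of the latter examples.

Apply Lemma 11(b) to the point $\theta^\circ(R_A)$. For every outcome there is a pair $(A,j)$, with $|A|\le k$ and $j\notin A$, such that one of $\theta^\pm(R_A)$ satisfies $h_j$. Hence some fixed pair has this property with probability at least $1/((d+1)2^{d+1})$. Let $a:=|A|$ for this pair.

Conditioned on having exactly $a$ members in $Q$, the sample of a scout is distributed as $R_A$, up to order. Moreover, $h_j$ is independent of $R_A$. Since a scout of $\Phi^*$ satisfies $h$ with probability $1-\pi(h)$,
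$$s\ \ge\ \mathbb E[1-\pi(h_j)]\ \ge\ c\binom taq^a(1-q)^{t-a}\ \ge\ c\,(tq)^a\ \ge\ c\,(tq)^k .$$
The last two steps use $q\le1/2$, $tq\le2(d+1)$ and $a\le k$. Solving for $q$ completes the proof. ∎

### G. Proof of Proposition 7

Let $n\ge8(d+1)$. An example $h=(x,y)$ can be misclassified in two ways.

In the first, $\hat y=y$ and the label is vetoed. Then all $L$ retained scouts of $\Phi^*$ violate $h$, which has probability $\pi(h)^L$. Where $\pi<1/2$ we use $\pi^L\le2^{1-L}\pi$ and Lemma 10(a). Elsewhere we use $\pi^L\le e^{-L(1-\pi)}$ and Proposition 6. This gives
$$\sum_h\mu(h)\pi(h)^L\le\frac{C2^{-L}}n+\int_0^\infty Le^{-Ls}\,\frac{Cs^{1/k}}n\,ds\le\frac{C}{nL^{1/k}}.$$

In the second, $\hat y=-y$ and some retained solution satisfies $(x,-y)$. Then both $\hat\theta$ and that solution violate $h$. Scouts and reporters are independent, so this has probability at most
$$\mathbb P(\hat\theta\text{ violates }h)\cdot L\sum_\Phi\pi_\Phi(h).$$
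The sample $R$ of Algorithm 3 consists of $M$ independent draws from the average $\nu$ of the laws $\nu_\Phi$. By (2) and (3), these errors contribute at most
$$\frac{2(d+1)^2L}{n}\,\mathbb E\,v_\nu(\hat\theta)\le\frac{CL}{nM}.$$

With $L=\lceil M^{k/(k+1)}\rceil$, both contributions are at most $C/(nm^{1/(k+1)})$. Choosing the better of this protocol and forwarding gives the bound on $E$. If $n<8(d+1)$, then $nm^{1/(k+1)}\le CmK$ and forwarding alone suffices. ∎

### H. Proof of Proposition 8

Let $T>r$ and let $\mathcal S$ be the family of $(r-1)$-element subsets of $[T]$. For $u\in[Y]^{\mathcal S}$ and $t\in[T]$, put
$$z_t(u):=\big(t,(u_S)_{S\not\ni t}\big),\qquad\Gamma(u):=\{z_t(u):t\in[T]\}.$$
Let $\mathcal Z$ be the set of all the $z_t(u)$. Changing the entry $u_S$ changes $z_t(u)$ exactly when $t\notin S$.

We use the following theorem of Ziegler [15]. For even $Y\ge4$ and $T\ge2$, there is a polytope combinatorially equivalent to the product of $T$ $Y$-gons, with a projection onto a 4-dimensional polytope that strictly preserves every $Y$-gonal face obtained by fixing a vertex in all the factors but one. In particular, the image of such a face is a face, and the preimage of that image is the original face.

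**Lemma 12.** Let $Y\ge4$ be even. The set $\mathcal Z$ can be placed injectively in $\mathbb R^{3r-1}$, and in $\mathbb R^4$ when $r=2$, so that every set $\Gamma(u)$ and every set $\Gamma(u)-z_t(u)$ is strictly separated from the rest of $\mathcal Z$ by a hyperplane.

*Proof.* For $r=1$, $u$ is a single integer. Put $s_t:=t/(8T)$ for $0\le t\le T$, and place $z_t(u)$ at $(u+s_t,\ u^2+2us_t-s_t^2)$. The affine function $a_2-u^2-2(u-s_t)(a_1-u)-s_t^2$ takes at $z_{t'}(u+\Delta)$ the value
$$\Delta^2+2\Delta(s_{t'}+s_t)-(s_{t'}-s_t)^2.$$
This is positive for $\Delta\ne0$. For $\Delta=0$ it is negative, except that it vanishes when $t'=t$. After adding a small positive constant, the choice $t=0$ separates $\Gamma(u)$, and the choice $t\ge1$ separates $\Gamma(u)-z_t(u)$.

For $r\ge2$, it suffices to find affine functions $F_u$ that vanish on $\Gamma(u)$ and are positive on the rest of $\mathcal Z$. Indeed, $F_u-\delta$ then separates $\Gamma(u)$ for small $\delta>0$. Let $u^S$ differ from $u$ in the entry $S$ only. The function $H:=\sum_{S\ni t}F_{u^S}$ vanishes at $z_t(u)$ and is positive on the rest of $\Gamma(u)$. So $F_u-\delta H+\delta^2$ separates $\Gamma(u)-z_t(u)$ for small $\delta$.

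To construct the $F_u$ in $\mathbb R^{3r-1}$, choose rationally independent reals $\beta_S$ and put
$$p_u(t):=\sum_{S\in\mathcal S}\beta_Su_S\prod_{s\in S}(t-s).$$
For $t\in[T]$, we have $p_u(t)=p_{u'}(t)$ exactly when $z_t(u)=z_t(u')$. Writing $p=p_{u'}(t)$, place $z_t(u')$ at
$$(t,\dots,t^{2r-2},\ p,pt,\dots,pt^{r-1},\ p^2).$$
Since $p_u$ has degree at most $r-1$, the function $F_u:=(p-p_u(t))^2$ is affine in these coordinates, and it has the required signs.

To construct them in $\mathbb R^4$ for $r=2$, take Ziegler's projected polytope, with the origin in its interior. The vertices of the product are indexed by $u$; let $V_u$ be their images. The preserved polygons are indexed by $\mathcal Z$, and $V_u$ lies on the polygon $z$ exactly when $z\in\Gamma(u)$. Place $z$ at a vector $x_z$ such that $x_z^TV\le1$ on the polytope, with equality exactly on that polygon. Then take $F_u(x):=1-V_u^Tx$. ∎

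*The distributions.* Put $\rho:=(8m)^{-1/(r+1)}$, $T:=8m+r$ and $\varepsilon:=\rho/n$. We choose $Y$ large in terms of $d,m,K$, and then $n$ large.

By the choice of $r$, Lemma 12 places $\mathcal Z$ in $\mathbb R^d$. Applying it with $2Y$ in place of $Y$, we also obtain a point $x_0\notin\mathcal Z$ on the positive side of all the hyperplanes that we use. Define:

- $\mu_u$, which gives mass $\varepsilon/T$ and label $-1$ to each point of $\Gamma(u)$, and mass $\varepsilon$ and label $+1$ to each other point of $\mathcal Z$;
- $\mu_{u,t}$, which is the same except that $z_t(u)$ has mass $\varepsilon$ and label $+1$.

In both cases the remaining mass is placed on $(x_0,+1)$. All these distributions are separable.

Let $u$ and $t$ be independent and uniform. We show that the transcripts under $\mu_u$ and $\mu_{u,t}$ have mean total variation distance at most $1/2$. This suffices, because
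$$\mathrm{err}_{\mu_u}(f)\ge\varepsilon\,\mathbb P_t\{f(z_t(u))=+1\},\qquad\mathrm{err}_{\mu_{u,t}}(f)\ge\varepsilon\,\mathbf 1\{f(z_t(u))=-1\}.$$
The two average errors then sum to at least $\varepsilon/2$. So some distribution gives expected error at least $\varepsilon/4$, as claimed.

*Reduction to one agent.* Condition on the shared random bits, so that the messages are independent given the distribution. The message of an agent is a randomized function of the numbers of times it draws each example of $\mathcal Z\times\{\pm1\}$. It takes at most $(2|\mathcal Z|+2)^K$ values. Extend it by the empty message to count vectors that cannot occur.

As $n\to\infty$, the counts converge in total variation to independent Poisson variables. Their means are $\rho$ for the positive examples and $\rho/T$ for the negative ones. This approximation does not involve the protocol, so we may work in the Poisson model. We bound the distance for one agent and multiply by $m$.

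*Negative counts.* Index these counts by their positions in $[T]$, so that their law does not depend on $u$. They can be coupled under the two distributions so as to agree, and vanish at $t$, except with probability $\rho/T$.

Their total is at least $r$ with probability at most $\rho^r$. In that case the positive counts can be coupled so as to agree except with probability $\rho$. These two cases contribute at most $\rho/T+\rho^{r+1}$.

*Fewer than $r$ negative examples.* Condition on $t$ and on such negative counts. Choose $S\in\mathcal S$ containing all the occupied positions but not $t$. Condition also on all the entries of $u$ except $u_S$. This fixes the negative examples of the agent, while $u_S$ remains uniform.

For $a\in[Y]$, let $\Gamma_a$ be the set $\{z_s(u):s\notin S\}$ obtained when $u_S=a$. These $Y$ sets are disjoint. Consider the reference law in which all the points of $\mathcal Z$, other than the $z_s(u)$ with $s\in S$, have independent positive counts with law Poisson$(\rho)$.

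When $u_S=a$, the two laws to be compared arise from the reference law by conditioning the counts to vanish on $\Gamma_a$ and on $\Gamma_a-z_t(u)$, respectively. Both events have probability at least $e^{-\rho T}$.

Let $I_a$ be the mutual information, under the reference law, between the message and the counts on $\Gamma_a$. These groups of counts are independent, so
$$\sum_aI_a\le K\ln(2|\mathcal Z|+2).$$
Conditioning on either event changes the law of the message by a Kullback–Leibler divergence of at most $e^{\rho T}I_a$. By the inequalities of Pinsker and Jensen, the distance between the two message laws, averaged over $a$, is at most
$$\delta_Y:=\sqrt{2e^{\rho T}K\ln(2|\mathcal Z|+2)/Y}.$$
For fixed $T$, the size $|\mathcal Z|$ is polynomial in $Y$. Hence $\delta_Y\to0$ as $Y\to\infty$.

In the Poisson model, the mean distance between the transcripts is thus at most
$$m(\rho/T+\rho^{r+1}+\delta_Y)\le\tfrac14+m\delta_Y.$$
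Taking $Y$ large, and then $n$ large, makes the actual mean distance at most $1/2$. ∎
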